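\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{mathpazo,mathtools,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\setlist[enumerate]{nosep,label=(\roman*)}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\NN}{\mathbb N}
\newcommand{\bA}{\mathbf A}
\newcommand{\bU}{\mathbf U}
\newcommand{\one}{\mathbf 1}
\newcommand{\ii}{\mathrm i}
\newcommand{\tp}{^{\intercal}}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\Id}{Id}
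\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\gra}{gra}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\allowdisplaybreaks

\begin{document}

\title{\textsf{To converge at a linear rate of optimal order, nonexpansive
splitting algorithms for $n$ operators need $n$ stored vectors for convex
problems and $2n-2$ for monotone inclusions}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The algorithms of Ryu, of Malitsky and Tam, and of Campoy find a zero of a sum
of $n$ maximally monotone operators. They evaluate each resolvent once per
iteration and store $n-1$ vectors, which is the least possible number.
It is natural to ask how fast such algorithms can be, and whether the saving in
memory is paid for in speed.

We answer this in terms of an error bound constant $\theta$, which for subspaces
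is the tangent of a Friedrichs angle. Every convergent splitting with $n-1$
vectors, however it is tuned, has a rate of at least $1-96n^3\theta^2$ on some
$n$ lines in the plane. With \emph{one} more vector, each of the three algorithms
attains the rate $1-c\theta$ on all convex problems with error bound constant
$\theta$. It still converges for all consistent monotone inclusions, and it still
finds the projection onto an intersection of subspaces. No amount of memory
improves on the order $\theta$. For general monotone inclusions, nonexpansive
splittings can reach this order if and only if they may store $2n-2$ vectors.
\end{abstract}

{\small
\noindent{\bfseries 2020 Mathematics Subject Classification:}
Primary 47H05, 49M27, 65K05; Secondary 41A25, 47H09, 90C25, 90C60.

\noindent{\bfseries Keywords:}
acceleration, Campoy splitting, error bound, Friedrichs angle,
frugal resolvent splitting, linear convergence, Malitsky-Tam splitting,
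minimal lifting, Ryu splitting.
}

\section{Introduction}

In what follows, $n\geq2$ and
\begin{equation*}
\text{$A_1,\ldots,A_n$ are maximally monotone operators on a real Hilbert space $X$.}
\end{equation*}
We consider the problem
\begin{equation}
\label{e:prob}
\text{find $x\in X$ such that $0\in A_1x+\cdots+A_nx$.}
\end{equation}
A \emph{frugal resolvent splitting} is a stationary iteration for \eqref{e:prob}
that forms linear combinations and evaluates each resolvent once per step.
The number $d$ of vectors passed from one step to the next is its \emph{lifting}.
The Douglas-Rachford algorithm in the product space has $d=n$.
Ryu \cite{Ryu}, for $n=3$, and Malitsky and Tam \cite{MT}, for all $n$, proved that
the minimal lifting is $n-1$. Campoy's algorithm \cite{Campoy} and the families
in \cite{BCN,Tam} also attain this value, and the averaged splittings with
minimal lifting are characterized in \cite{ACGN}.

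Bauschke, Singh, and Wang \cite{BSW} applied the algorithms of Ryu, Malitsky-Tam,
and Campoy to normal cones of subspaces and proved strong convergence to the
projection onto the intersection. They asked for bounds on the linear rate in
terms of an angle, as are known for the Douglas-Rachford algorithm
\cite{BBNPW}. Their convergence results were extended to graph splittings in
\cite{ABCL}. The dependence of the rate on the Friedrichs angle was explored
numerically in \cite{ACLL}, and the optimal relaxation parameter is studied in
\cite{AL}. These works concern particular families with minimal lifting.

\emph{Our goal is to determine the best rate that any splitting can guarantee
with a given number of stored vectors.}
We measure the difficulty of a problem by an error bound constant $\theta$.
For subspaces, this is the tangent of a Friedrichs angle. Write the best
worst-case rate of a nonexpansive splitting as $1-G$. For fixed $n$, we obtain
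the following orders of $G$ (see Theorem~\ref{t:main}).
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|ccc}
 & $d=n-1$ & $n\leq d\leq 2n-3$ & $d\geq 2n-2$\\\hline
normal cones of subspaces & $\theta^2$ & $\theta$ & $\theta$\\
subdifferentials of convex functions & $\theta^2$ & $\theta$ & $\theta$\\
maximally monotone operators & $\theta^2$ & at most $\theta^{6/5}$ & $\theta$
\end{tabular}
\end{center}
Thus, for convex problems, saving the $n$th vector \emph{squares} the worst-case
number of iterations per digit of accuracy. For monotone inclusions, the optimal
order requires exactly \emph{twice} the minimal lifting. Every entry except the
bound $\theta^{6/5}$ is also proved without assuming nonexpansiveness.

The order $\theta$ is known to be attainable by methods of other kinds.
Restarted primal-dual methods reach it for linear programs \cite{AHLL,LY};
they are not stationary, and they keep a second copy of the whole state.
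Generalized alternating projections reach it for two subspaces \cite{FG}, but
they do not solve \eqref{e:prob} in general. Lower bounds by polynomial
approximation appear in \cite{AHLL,HGLBY}, and Theorem~\ref{t:limit} is of that
type. Such bounds do not depend on memory. Coupling a variable to a slowly moving
copy of itself is a known stabilizing device \cite{YM,ZL}. What is new here, to
our knowledge, are the two obstructions that depend on the lifting
(Theorems~\ref{t:slow} and \ref{t:double}) and the fact that a copy of a single
vector accelerates all convex problems with an error bound (Theorem~\ref{t:fast}).

Section~\ref{s:aux} contains auxiliary results on error bounds and on linear
iterations. Section~\ref{s:frugal} describes the algorithms and their structure.
The main results are proved in Section~\ref{s:main}, and Section~\ref{s:end}
lists what remains open.

Our notation is that of \cite{BC}; in particular, $J_A=(\Id+A)^{-1}$ and $d_S$ is
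the distance to a set $S$. Real matrices act blockwise on powers of $X$, and
$\one=(1,\ldots,1)\in\RR^n$. We write $\bA:=A_1\times\cdots\times A_n$, we let
$\Delta$ be the diagonal of $X^n$, and we set $P:=P_\Delta$ and $P^\perp:=\Id-P$.
The constant $\theta$ always lies in $\left]0,1/2\right]$.

\section{Auxiliary results}
\label{s:aux}

\subsection{Error bounds and the Friedrichs angle}

With each pair $(x,a)\in X^n\times X^n$, we associate
\begin{equation}
\label{e:ur}
u:=Px+P^\perp a\quad\text{and}\quad r:=P^\perp x+Pa.
\end{equation}
The \emph{residual} $r$ vanishes exactly when $x_1=\cdots=x_n$ and
$a_1+\cdots+a_n=0$. Hence \eqref{e:prob} has a solution if and only if the set of
primal-dual solutions
\begin{equation*}
S:=\{x+a \mid (x,a)\in\gra\bA,\ x\in\Delta,\ a\in\Delta^\perp\}
\end{equation*}
is nonempty.

\begin{fact}{\bf (Spingarn)}
\label{f:sp}
The pairs $(u,r)$ with $(x,a)\in\gra\bA$ form the graph of a maximally monotone
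operator, whose set of zeros is $S$.
\end{fact}
\begin{proof}
See \cite{Spingarn}.
\end{proof}

\begin{definition}
Problem \eqref{e:prob} is \emph{$\theta$-regular} if $S\neq\varnothing$ and
\begin{equation}
\label{e:reg}
(\forall (x,a)\in\gra\bA)\quad \theta\, d_S(u)\leq\|r\|.
\end{equation}
\end{definition}

Now let $U_1,\ldots,U_n$ be closed linear subspaces of $X$ with intersection $Z$.
Set $\bU:=U_1\times\cdots\times U_n$, and let $\varphi$ be the Friedrichs angle
between $\bU$ and $\Delta$. That is, $\cos\varphi$ is the norm of the restriction
of $P$ to $\bU\cap(\bU\cap\Delta)^\perp$.

\begin{fact}
\label{f:BGM}
The Friedrichs angle between $\bU^\perp$ and $\Delta^\perp$ is also $\varphi$, and
$\cos^2\varphi=\|\frac1n\sum_jP_{U_j}-P_Z\|$.
\end{fact}
\begin{proof}
See \cite[Section~1B and Propositions~3.6(e) and 3.7]{BGM}.
\end{proof}

\begin{corollary}
\label{c:angle}
The problem with $A_j=N_{U_j}$ is $\theta$-regular if and only if
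$\theta\leq\tan\varphi$. In particular, it is $\theta$-regular if
$\frac1n\sum_jP_{U_j^\perp}\succeq\theta^2\Id$.
\end{corollary}
\begin{proof}
Here $\gra\bA=\bU\times\bU^\perp$ and
$S=(\bU\cap\Delta)\oplus(\bU^\perp\cap\Delta^\perp)$.
Removing from $x$ and $a$ their components in these two intersections changes
neither $r$ nor $d_S(u)$. Afterwards,
$d_S^2(u)=\|Px\|^2+\|P^\perp a\|^2$ and $\|r\|^2=\|P^\perp x\|^2+\|Pa\|^2$.
The equivalence thus follows from Fact~\ref{f:BGM}. The last condition gives
$Z=\{0\}$ and $\sin\varphi\geq\theta$.
\end{proof}

\subsection{Linear nonexpansive iterations}

We define the \emph{gap} of an operator $T$ with $\Fix T\neq\varnothing$ by
\begin{equation*}
g(T):=1-\sup_z\,\limsup_{k\to\infty}\, d_{\Fix T}(T^kz)^{1/k}.
\end{equation*}
Suppose that $T$ is linear on a finite-dimensional space and has bounded powers.
Then the algebraic multiplicity of the eigenvalue $1$ is $\dim\Fix T$, and
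$1-g(T)$ is the largest modulus of the other eigenvalues (or $0$ if there are
none). For nonexpansive $T$, this is the spectral radius of $T-P_{\Fix T}$,
which is the rate used in \cite{BSW}.

The next lemma is a crude form of an inequality of Davies and Simon \cite{DS}.

\begin{lemma}
\label{l:DS}
Let $T\colon\CC^d\to\CC^d$ be linear and nonexpansive with $g(T)\geq g>0$.
If $|\zeta|\geq1$ and $z\perp\Fix T$, then $g\|z\|\leq 2d\,\|Tz-\zeta z\|$.
\end{lemma}
\begin{proof}
The subspace $(\Fix T)^\perp$ is invariant under $T$. On it,
$M:=(\Id-T/\zeta)^{-1}$ satisfies $M+M^*\succeq0$, and its eigenvalues have
modulus at most $1/g$. In an orthonormal basis in which $M$ is upper triangular,
$|M_{jl}|^2\leq4\re M_{jj}\re M_{ll}$ for $j<l$. So all entries have modulus at
most $2/g$, and $\|M\|\leq2d/g$.
\end{proof}

\section{Frugal resolvent splittings}
\label{s:frugal}

\subsection{The algorithms and their fixed points}

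We number the operators in the order in which their resolvents are evaluated.
A frugal resolvent splitting with lifting $d$ is then given by real matrices
$B\in\RR^{n\times d}$, $C\in\RR^{d\times n}$, $E\in\RR^{d\times d}$, and a lower
triangular $K\in\RR^{n\times n}$ with positive diagonal; see
\cite[Section~3]{MT} and \cite[Section~3.1]{ACGN}. For $z\in X^d$, it computes
\begin{equation}
\label{e:T}
x:=(K+\bA)^{-1}Bz,\qquad a:=Bz-Kx\in\bA x,\qquad Tz:=Ez-Cx.
\end{equation}
The first equation is solved by forward substitution:
\begin{equation*}
x_j=J_{A_j/K_{jj}}\Big(K_{jj}^{-1}\big((Bz)_j-\textstyle\sum_{l<j}K_{jl}x_l\big)\Big).
\end{equation*}
Whenever $z$ is given, $u$ and $r$ are formed from this pair $(x,a)$ by \eqref{e:ur}.

\begin{definition}
We call \eqref{e:T} a \emph{splitting} if, for every $X$ and every $\bA$,
\begin{enumerate}
\item $\Fix T\neq\varnothing$ whenever \eqref{e:prob} has a solution, and
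\item $r=0$ whenever $z\in\Fix T$.
\end{enumerate}
The splitting is \emph{(firmly) nonexpansive} if $T$ is so for every $X$ and $\bA$.
\end{definition}

Conditions (i) and (ii) express Ryu's notion of a fixed point encoding; see
\cite[Proposition~3.2]{MT} and \cite[Proposition~3.2]{ACGN}.
The Ryu, Malitsky-Tam, and Campoy operators are nonexpansive splittings with
$d=n-1$ \cite[Section~3]{BSW}. A linear change of the variable $z$ preserves
gaps, so nonexpansiveness in a norm given by a fixed positive definite $d\times d$
matrix is covered as well.

\begin{lemma}
\label{l:fix}
For every splitting, there is $\Phi\in\RR^{d\times n}$ whose range is orthogonal to
$\mathcal N:=\ker(E-\Id)\cap\ker B$ and which satisfies
\begin{equation}
\label{e:Phi}
B\Phi=KP+P^\perp,\qquad E\Phi-CP=\Phi.
\end{equation}
For every problem, $\Fix T=\Phi(S)\oplus\mathcal N$, and $\Phi$ is injective on $S$.
\end{lemma}
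\begin{proof}
Write $u\in\RR^n$ as $u=\xi\one+a$ with $a\perp\one$. On $X=\RR$, take
$A_j\colon t\mapsto t-\xi+a_j$. The only solution is $\xi$. Thus $T$ has a fixed
point $z$, and it satisfies $Bz=KPu+P^\perp u$ and $Ez-CPu=z$. Let $\Phi u$ be the
solution of minimal norm of these linear equations. This defines $\Phi$.

Now take any problem. If $z\in\Fix T$, then $r=0$, so $u\in S$ and
$z-\Phi u\in\mathcal N$. Conversely, let $u\in S$ and $z\in\Phi u+\mathcal N$.
Then \eqref{e:T} produces $(x,a)=(Pu,P^\perp u)$. Hence $Tz=z$, and $z$
determines $u$.
\end{proof}

By \eqref{e:Phi}, $\Phi$ is injective on $\one^\perp$, which recovers the bound
$d\geq n-1$. We set
\begin{equation*}
p:=\Phi\one\quad\text{and}\quad L:=K+K\tp.
\end{equation*}
Note that $p\neq0$, because $Bp=K\one\neq0$.

\subsection{An energy inequality}

The proof of the next lemma uses the Gram matrix technique of \cite{RTBG}.
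For $d=n-1$, the inequality corresponds to the characterization in \cite{ACGN}.

\begin{lemma}
\label{l:energy}
Consider a nonexpansive splitting. After multiplying the variable $z$ by a
positive constant, the following holds for \emph{all} $(z,x)\in X^d\times X^n$,
with $a:=Bz-Kx$ and $z^+:=Ez-Cx$:
\begin{gather}
\|z^+\|^2\leq\|z\|^2-2\scal xa,\label{e:energy}\\
r=\Phi\tp(z-z^+).\label{e:res}
\end{gather}
\end{lemma}
\begin{proof}
The quantities $\ell_0:=\|z\|^2-\|z^+\|^2$ and $\ell_j:=\scal{x_j}{a_j}$ are
linear functions of the Gram matrix of $(z,x)$, which can be any positive
semidefinite matrix of order $d+n$. Suppose that $\ell_1,\ldots,\ell_n\geq0$, and
let $A_j$ be a maximally monotone extension of $\{(0,0),(x_j,a_j)\}$. Then $T0=0$
and $Tz=z^+$, so $\ell_0\geq0$. Slater's condition holds: for $z=p$ and
$x=(K+\varepsilon\Id)^{-1}K\one$ with small $\varepsilon>0$, we have
$\ell_j=\varepsilon x_j^2>0$ for all $j\geq1$. Hence there are multipliers
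$\gamma_j\geq0$ such that $\ell_0\geq2\sum_j\gamma_j\ell_j$ for all $(z,x)$.

Taking $(z,x)=(\Phi(\one+a),\one)$ gives $\sum_j\gamma_ja_j\leq0$ for every
$a\perp\one$. So the $\gamma_j$ have a common value $\gamma$. If $\gamma=0$, then
$C=0$, and $0$ would be a fixed point even for inconsistent problems. Thus
$\gamma>0$, and dividing $z$ by $\sqrt\gamma$ gives \eqref{e:energy}.

The positive semidefinite form $\|z\|^2-\|z^+\|^2-2\scal xa$ vanishes at
$(\Phi u',Pu')$ for every $u'$. Its polar form therefore vanishes when one argument
is such a point:
$\scal{\Phi u'}{z-z^+}=\scal{Pu'}{a}+\scal{P^\perp u'}{x}$.
This is \eqref{e:res}.
\end{proof}

From now on, nonexpansive splittings are scaled as in Lemma~\ref{l:energy}.
The case $z=0$ yields
\begin{equation}
\label{e:CL}
C\tp C\preceq L\quad\text{and}\quad \Phi\tp C=P^\perp-PK.
\end{equation}
The obstructions below also use that the resolvents are evaluated one after
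another. Let $\chi_j\in\RR^n$ be the indicator vector of $\{j,\ldots,n\}$. Then
\begin{equation}
\label{e:causal}
\scal{\one}{M\chi_j}=\scal{\chi_j}{M\chi_j}
\quad\text{for every lower triangular $M\in\RR^{n\times n}$,}
\end{equation}
because the first $j-1$ entries of $M\chi_j$ vanish.

\subsection{Minimal lifting}

Item (i) of the next lemma is contained in \cite[Lemma~3.3]{ACGN}.

\begin{lemma}
\label{l:min}
Consider a splitting with $d=n-1$.
\begin{enumerate}
\item We have $E=\Id$, $\ran B=\one^\perp$, $\ker C=\RR\one$, and
$\scal\one{K\one}=0$.
\item If the splitting is nonexpansive, then $C=B\tp$ and $L\one=0$. Moreover,
there is $\kappa\geq1$, depending only on the matrices, such that for every problem
the map $z\mapsto\Phi Px$ is $\kappa$-Lipschitz and
$\|z-\Phi u\|\leq\kappa\|z-Tz\|$, and such that for every $\theta$-regular problem
\begin{equation}
\label{e:eb}
\theta\, d_{\Fix T}(z)\leq\kappa\|z-Tz\|.
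\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
(i): By \eqref{e:Phi}, $\Phi$ maps $\one^\perp$ bijectively onto $\RR^{n-1}$, with
inverse $B$, and $E=\Id$. Hence $C\one=0$ and $K\one=Bp\perp\one$. If $Cx=0$, then
every $z$ is a fixed point for $A_j=N_{\{x_j\}}$, and so $x\in\RR\one$.

(ii): Inequality \eqref{e:energy} reads
$\|Cx\|^2+2\scal{z}{(B\tp-C)x}\leq\scal x{Lx}$ for all $z$, so $C=B\tp$.
Since $L\succeq0$ and $\scal\one{L\one}=0$, we have $L\one=0$.
Forward substitution shows that $x$ is a Lipschitz function of $z$, uniformly in
$\bA$. Next, $B(z-\Phi u)=(KP^\perp+P)r$. As $B$ is injective, \eqref{e:res} bounds
$\|z-\Phi u\|$ by a multiple of $\|z-Tz\|$. Finally,
\begin{equation*}
d_{\Fix T}(z)\leq\|z-\Phi u\|+\|\Phi\|\,d_S(u)
\leq\|z-\Phi u\|+\theta^{-1}\|\Phi\|^2\|z-Tz\|.\qedhere
\end{equation*}
\end{proof}

\begin{example}{\bf (Campoy splitting)}
\label{ex:C}
Let $\bar z$ be the mean of $z_1,\ldots,z_{n-1}$. The firmly nonexpansive form $F$
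of Campoy's operator is given by
\begin{equation*}
x_1=J_{A_1/(n-1)}\bar z,\qquad x_{j+1}=J_{A_{j+1}}(2x_1-z_j),\qquad
(Fz)_j=z_j+x_{j+1}-x_1.
\end{equation*}
With $e:=z-Fz$, one has $\scal xa=\scal ez-\|e\|^2$, so \eqref{e:energy} holds
without rescaling. For $a\perp\one$, we have $\Phi(\xi\one+a)=(\xi-a_{j+1})_{j<n}$,
and thus $\|\Phi\|^2\leq2$. The means of $x$ and $a$ in \eqref{e:T} are
$x_1-\frac1n\sum_je_j$ and $\frac1n\sum_je_j$. It follows that $\Phi u=Fz$ and that
$z\mapsto\Phi Px$ is $2$-Lipschitz. So $\kappa=3$ works for every $n$.
\end{example}

Together with Corollary~\ref{c:angle}, the following consequence gives a bound of
the kind requested in \cite{BSW}.

\begin{corollary}
\label{c:basic}
Let $T$ be a nonexpansive splitting with $d=n-1$, and let $\kappa$ be the constant
of $F:=\frac12(\Id+T)$. Let $0<\lambda<1$ and $T_\lambda:=(1-\lambda)\Id+\lambda T$.
For every $\theta$-regular problem,
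\begin{equation*}
d_{\Fix T}^2(T_\lambda z)\leq
\big(1-4\lambda(1-\lambda)\theta^2/\kappa^2\big)\,d^2_{\Fix T}(z).
\end{equation*}
\end{corollary}
\begin{proof}
For $z^*\in\Fix T$, we have
$\|T_\lambda z-z^*\|^2\leq\|z-z^*\|^2-4\lambda(1-\lambda)\|z-Fz\|^2$.
Now apply \eqref{e:eb} to $F$.
\end{proof}

\section{Main results}
\label{s:main}

We consider three classes of problems, on arbitrary Hilbert spaces. The $A_j$ are
normal cones of closed linear subspaces (sub), subdifferentials of proper lower
semicontinuous convex functions (cvx), or arbitrary maximally monotone operators
(mon). For each class $\mathcal C$ and each $d\geq n-1$, set
\begin{equation*}
G_d^{\mathcal C}(\theta):=
\sup_{\substack{\text{nonexpansive splittings}\\\text{with lifting at most $d$}}}\quad
\inf_{\substack{\text{$\theta$-regular}\\\text{problems in $\mathcal C$}}}g(T).
\end{equation*}
The matrices of the splitting may thus depend on $\theta$. Clearly
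$G_d^{\rm mon}\leq G_d^{\rm cvx}\leq G_d^{\rm sub}$.

\begin{theorem}{\bf (memory versus speed)}
\label{t:main}
There are an absolute constant $c>0$ and a constant $c_n$ depending only on $n$
such that the following hold for all $\theta\in\left]0,1/2\right]$:
\begin{enumerate}
\item $\theta^2/18\leq G_{n-1}^{\rm mon}(\theta)\leq G_{n-1}^{\rm sub}(\theta)\leq96n^3\theta^2$.
\item If $d\geq n$, then $c\theta\leq G_d^{\rm cvx}(\theta)\leq G_d^{\rm sub}(\theta)\leq5\theta$.
\item If $d\leq2n-3$, then $G_d^{\rm mon}(\theta)\leq c_n\theta^{6/5}$.
\item If $d\geq2n-2$, then $c\theta\leq G_d^{\rm mon}(\theta)\leq5\theta$.
\end{enumerate}
\end{theorem}

The first inequality in (i) follows from Example~\ref{ex:C} and
Corollary~\ref{c:basic} with $\lambda=\frac12$. The last is Theorem~\ref{t:slow}.
The bounds $c\theta$ follow from Theorem~\ref{t:fast}, applied to
Example~\ref{ex:C} with $\delta=\theta$. Item (iii) is Theorem~\ref{t:double}, and
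the bounds $5\theta$ follow from Theorem~\ref{t:limit}.

\subsection{Minimal lifting}

Corollary~\ref{c:basic} leaves room for faster algorithms whose stepsizes and
weights degenerate as $\theta\to0$. We now show that there are none.

\begin{theorem}{\bf (main result on minimal lifting)}
\label{t:slow}
For every nonexpansive splitting with $d=n-1$, there are $n$ lines through the
origin of $\RR^2$ that form a $\theta$-regular problem with $g(T)\leq96n^3\theta^2$.
\end{theorem}
\begin{proof}
Set $\varepsilon:=\sqrt2\,\theta$. If $n\varepsilon^2>1$, then the bound exceeds $1$
and $n$ equal lines will do. So assume that $n\varepsilon^2\leq1$.

\emph{Step 1: the lines.}
Set $W:=C\tp C$. By Lemma~\ref{l:min} and \eqref{e:CL}, $\ker W=\RR\one$, $L\one=0$,
and $W\preceq L$. Let $\nu$ be the maximum of $\scal y{Ly}/\scal y{Wy}$ over nonzero
$y\perp\one$, and fix a maximizer $y$ with $\|y\|^2=n$. Then
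$W\preceq L\preceq\nu W$. Set $U_j:=\RR(1,\varepsilon y_j)$. Since
$1+\varepsilon^2y_j^2\leq2$,
\begin{equation*}
\frac1n\sum_jP_{U_j^\perp}\succeq\frac1{2n}\sum_j
\begin{bmatrix}\varepsilon^2y_j^2&-\varepsilon y_j\\-\varepsilon y_j&1\end{bmatrix}
=\frac12\begin{bmatrix}\varepsilon^2&0\\0&1\end{bmatrix}\succeq\theta^2\Id.
\end{equation*}
The problem is $\theta$-regular by Corollary~\ref{c:angle}. Write $g:=g(T)$; we may
assume that $g>0$.

\emph{Step 2: the eigenvalues.}
Parametrize $\bU$ by $\Gamma\colon\xi\mapsto(\xi_j(1,\varepsilon y_j))_j$. With
$Y:=\diag(y)$, set
\begin{equation*}
\widehat K:=\Gamma^*K\Gamma=K+\varepsilon^2YKY,\qquad
\widehat W:=W+\varepsilon^2YWY,\qquad
\widehat L:=L+\varepsilon^2YLY.
\end{equation*}
The matrix $\widehat K$ is lower triangular and invertible, and
$\widehat W\preceq\widehat L\preceq\nu\widehat W$. Also $\widehat W\succ0$, because
$y\notin\RR\one$. As $B=C\tp$, we have
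$T=\Id-C\Gamma\widehat K^{-1}\Gamma^*C\tp$.

Let $q_1,\ldots,q_n$ be the eigenvalues of $M:=\widehat W^{-1}\widehat K$. If $\xi$
is an eigenvector for $q_j$, then $C\Gamma\xi$ is an eigenvector of $T$ for the
eigenvalue $1-1/q_j\neq1$. Hence $g\leq1-|1-1/q_j|^2\leq2\re q_j/|q_j|^2$, which gives
\begin{equation}
\label{e:q}
|q_j|^2\leq2\re q_j/g\quad\text{and}\quad|q_j|\leq2/g.
\end{equation}

\emph{Step 3: an upper bound for $\|M\|$.}
Equip $\CC^n$ with the inner product defined by $\widehat W$. Norms of operators
now refer to this inner product. The self-adjoint part of $M$ is
$H:=\frac12\widehat W^{-1}\widehat L$, and its spectrum lies in $[0,\nu/2]$. Thus
$\re q_j\leq\nu/2$. By \eqref{e:q}, the Frobenius norm of $H$ satisfies
$\|H\|_F^2\leq\frac\nu2\tr H=\frac\nu2\sum_j\re q_j\leq n\nu/g$.
In an orthonormal basis in which $M$ is upper triangular, the entries of $M$ above
the diagonal are twice those of $H$. Therefore
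\begin{equation}
\label{e:Mup}
\|M\|^2\leq\sum_j|q_j|^2+2\|H\|_F^2\leq3n\nu/g.
\end{equation}

\emph{Step 4: a lower bound for $\|M\|$.}
We have $y=y_1\one+\sum_{j\geq2}(y_j-y_{j-1})\chi_j$ and
$\sum_{j\geq2}|y_j-y_{j-1}|\leq2n$. By the triangle inequality for the seminorm
defined by $L$, some $\chi=\chi_j$ satisfies
\begin{equation*}
\scal\chi{\widehat L\chi}\geq\scal\chi{L\chi}\geq\frac{\scal y{Ly}}{4n^2}
=\frac{\nu\scal y{Wy}}{4n^2}.
\end{equation*}
By \eqref{e:causal}, $\scal\one{\widehat K\chi}=\frac12\scal\chi{\widehat L\chi}$.
Moreover, $\scal\one{\widehat W\one}=\varepsilon^2\scal y{Wy}$. Hence
\begin{equation*}
\|M\|^2\geq
\frac{\scal\one{\widehat K\chi}^2}{\scal\one{\widehat W\one}\scal\chi{\widehat W\chi}}
\geq\frac{\scal\chi{\widehat L\chi}}{4\varepsilon^2\scal y{Wy}}
\geq\frac{\nu}{16n^2\varepsilon^2}.
\end{equation*}
Comparing with \eqref{e:Mup}, we find that $\nu$ cancels and
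$g\leq48n^3\varepsilon^2=96n^3\theta^2$.
\end{proof}

\subsection{Acceleration with additional vectors}

In this subsection, $F$ is a firmly nonexpansive splitting with lifting $n-1$, and
$\Phi$, $p$, $\kappa$ are its data. For instance, $F=\frac12(\Id+T)$, where $T$ is
the Ryu, the Malitsky-Tam, or the Campoy operator. The vector $p$ is a multiple of
$(1,0)$ in the first case and of $(1,\ldots,1)$ in the other two. These are the
directions in which the intersection of the subspaces enters the fixed point sets
computed in \cite{BSW}.

Let $0<\delta\leq\frac12$, and let $V$ be either the single column $p/\|p\|$ or the
identity matrix of order $n-1$. We define
\begin{equation}
\label{e:new}
F_\delta(z,w):=(Fz-\delta Vq,\;w+\delta q),\quad\text{where}\quad q:=V\tp Fz-w.
\end{equation}
The lifting is $n$ in the first case and $2n-2$ in the second. For Campoy splitting
with one additional vector $\omega=w/\sqrt{n-1}$, a step is
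\begin{equation*}
\tilde z:=Fz,\qquad s:=\frac1{n-1}\sum_j\tilde z_j-\omega,\qquad
z_j^+:=\tilde z_j-\delta s,\qquad\omega^+:=\omega+\delta s.
\end{equation*}
We write $v_k=(z_k,w_k):=F_\delta^kv_0$. In this subsection, $x_k,a_k,u_k,r_k,q_k$
denote the vectors computed in step $k$, and $e_k:=z_k-Fz_k$.

We first check that the convergence properties of $F$ are retained for every $\delta$.

\begin{lemma}
\label{l:conv}
The operator $F_\delta$ is a splitting, it is averaged, and
$\Fix F_\delta=\{(z,V\tp z)\mid z\in\Fix F\}$.
If \eqref{e:prob} has a solution, then all components of $x_k$ converge weakly to
one solution. If $A_j=N_{U_j}$ for closed linear subspaces with intersection $Z$,
and $v_0=(p\xi_0,V\tp p\,\xi_0)$ with $\xi_0\in X$, then they converge strongly to
$P_Z\xi_0$.
\end{lemma}
\begin{proof}
At a fixed point, $q=0$ and hence $Fz=z$. This gives the fixed point set, and it
shows that $F_\delta$ is a splitting. Let $\Pi$ be the projector onto the
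orthogonal complement of $\{(z,w)\mid w=V\tp z\}$, and set $R:=\Id-2\delta\Pi$.
Then $F_\delta=R\circ(F\times\Id)$ is a composition of two firmly nonexpansive
operators, so it is averaged.

If a solution exists, then $v_k\rightharpoonup v^*=(z^*,V\tp z^*)\in\Fix F_\delta$
and $v_k-v_{k+1}\to0$; see \cite[Section~5.2]{BC}. Thus $e_k\to0$, $r_k\to0$, and
$\Phi u_k\rightharpoonup z^*$. By Fact~\ref{f:sp}, each weak cluster point $u^*$ of
the bounded sequence $(u_k)$ lies in $S$. It satisfies $\Phi u^*=z^*$, so it is
unique by Lemma~\ref{l:fix}. Hence $x_k=Pu_k+P^\perp r_k\rightharpoonup Pu^*$.

For subspaces, $F_\delta$ is linear, and so $v_k\to v^*=P_{\Fix F_\delta}v_0$
strongly \cite[Proposition~5.28]{BC}. Then $x_k$ converges strongly as well. Write
$z^*=p\xi^*+\Phi a^*$, where $\xi^*\in Z$ and all components of $a^*$ lie in
$Z^\perp$. For $\xi\in Z$, the point $(p\xi,V\tp p\,\xi)$ is fixed and hence
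orthogonal to $v_0-v^*$. Since $VV\tp p=p$, this says that
$2\|p\|^2\scal{\xi_0-\xi^*}{\xi}=0$. Thus $\xi^*=P_Z\xi_0$.
\end{proof}

\begin{theorem}{\bf (main result on acceleration)}
\label{t:fast}
Suppose that the problem is $\theta$-regular, that $0<\delta\leq\theta$, and that one
of the following holds:
\begin{enumerate}[label=(\alph*)]
\item $V=p/\|p\|$, and each $A_j$ is the subdifferential of a proper lower
semicontinuous convex function.
\item $V=\Id$.
\end{enumerate}
Then there is $c>0$, depending only on $\kappa$, such that for every $v_0$,
\begin{equation*}
(\forall k\in\NN)\quad
d_{\Fix F_\delta}(v_k)\leq2(1-c\delta)^k\,d_{\Fix F_\delta}(v_0).
\end{equation*}
\end{theorem}
\begin{proof}
We show that if little energy is lost in about $1/\delta$ steps, then the iterates
hardly move, and that they must then be close to a fixed point. The constants
in $O(\cdot)$ depend only on $\kappa$.

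Let $v^*$ be the fixed point nearest to $v_0$, and let $(x^*,a^*)$ be the pair
computed at $v^*$. Replacing $\bA$ by $\bA(\cdot+x^*)-a^*$ translates the iteration
by $-v^*$ and preserves the hypotheses. So we may assume that $v^*=0$ and
$0\in\bA0$. Set
\begin{equation*}
N:=\lceil1/\delta\rceil,\quad D:=\|v_0\|,\quad
\varepsilon:=\sqrt{D^2-\|v_{3N}\|^2},\quad\eta:=\sqrt{\varepsilon D},\quad
m_k:=\scal{x_k}{a_k}\geq0.
\end{equation*}
Then $1\leq N\delta\leq2$, $\|v_k\|\leq D$, and $\varepsilon\leq\eta\leq D$.

\emph{Step 1: energy estimates.}
Applying $R$ to $(Fz_k,w_k)$ decreases the squared norm by
$2\delta(1-\delta)\|q_k\|^2$. Firm nonexpansiveness and \eqref{e:energy} therefore give
\begin{equation*}
\|v_{k+1}\|^2\leq\|v_k\|^2-\max\{\|e_k\|^2,2m_k\}-\delta\|q_k\|^2.
\end{equation*}
So the sums of $\|e_k\|^2$, of $m_k$, and of $\delta\|q_k\|^2$ over $k<3N$ are each at
most $\varepsilon^2$. By the Cauchy-Schwarz inequality,
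$\sum_{k<3N}\|q_k\|=O(N\varepsilon)$. Recall that $w_{k+1}-w_k=\delta q_k$ and
$e_k=z_k-z_{k+1}-V(w_{k+1}-w_k)$. For $0\leq k\leq k'<3N$, we obtain
\begin{equation}
\label{e:small}
e_k=O(\varepsilon),\qquad w_k=w_0+O(\varepsilon),\qquad
\sum_{l=k}^{k'-1}e_l=z_k-z_{k'}+O(\varepsilon).
\end{equation}
Set $h_k:=V\tp z_k-w_0=q_k+V\tp e_k+w_k-w_0$. Then
\begin{equation}
\label{e:h}
\sum_{k<3N}\|h_k\|=O(N\varepsilon),\qquad
V\tp\sum_{l=k}^{k'-1}e_l=h_k-h_{k'}+O(\varepsilon).
\end{equation}
Hence we can choose indices with $0\leq k_0<N$ and $2N\leq k_2<3N$ such that
$h_{k_0}$ and $h_{k_2}$ are $O(\varepsilon)$.

\emph{Step 2: the iterates hardly move.} We claim that
\begin{equation}
\label{e:still}
\sum_{k=k_0}^{k_2-1}\|z_k-z_{k_2}\|=O(N\eta).
\end{equation}
In case (b), $z_k-z_{k_2}=h_k-h_{k_2}$, and the claim follows from \eqref{e:h}.

In case (a), $\bA=\partial f$, and we may take $f\geq f(0)=0$. The subgradient
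inequality gives $f(x_l)\leq m_l$ and
\begin{equation}
\label{e:cyc}
\scal{a_k}{x_l}\leq m_k+f(x_l)-f(x_k)\leq m_k+m_l.
\end{equation}
Set $\pi_k:=\Phi Px_k$. This vector lies in the range of $V$, and
$\|\pi_k\|\leq\kappa D$. By \eqref{e:ur} and \eqref{e:res},
\begin{equation*}
\scal{a_k}{x_l}=\scal{r_k}{Px_l}+\scal{r_l}{P^\perp a_k}
=\scal{e_k}{\pi_l}+\scal{e_l}{\Phi u_k-\pi_k}.
\end{equation*}
Thus \eqref{e:cyc} becomes
\begin{equation*}
\scal{e_l}{\Phi u_k}\leq m_k+m_l+\scal{V\tp e_l}{V\tp\pi_k}-\scal{V\tp e_k}{V\tp\pi_l}.
\end{equation*}
Sum this over $k_0\leq k\leq l<k_2$. The terms $m_k+m_l$ contribute
$O(N\varepsilon^2)$. In the next term we sum over $l$ first, and in the last term
over $k$ first. By \eqref{e:h}, these two terms contribute
\begin{equation*}
\sum_k\scal{h_k-h_{k_2}+O(\varepsilon)}{V\tp\pi_k}
-\sum_l\scal{h_{k_0}-h_{l+1}+O(\varepsilon)}{V\tp\pi_l}=O(N\varepsilon D).
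\end{equation*}
On the left, we use \eqref{e:small} and $\Phi u_k=z_k+O(\varepsilon)$, which comes
from Lemma~\ref{l:min}. The result is
\begin{equation*}
\sum_{k=k_0}^{k_2-1}\scal{z_k-z_{k_2}}{z_k}\leq O(N\eta^2).
\end{equation*}
Since $\|v_{k_2}\|\leq\|v_k\|$, we also have
$\|z_{k_2}\|^2-\|z_k\|^2\leq\|w_k\|^2-\|w_{k_2}\|^2=O(\eta^2)$. Now
\begin{equation*}
\|z_k-z_{k_2}\|^2=2\scal{z_k-z_{k_2}}{z_k}+\|z_{k_2}\|^2-\|z_k\|^2.
\end{equation*}
So the sum of these squares is $O(N\eta^2)$, and \eqref{e:still} follows.

\emph{Step 3: the iterates are close to a fixed point.}
By \eqref{e:still}, there is an index $k_1\in[k_0,k_0+N/2]$ with
$z_{k_1}-z_{k_2}=O(\eta)$. Then $v_{k_1}-v_{k_2}=O(\eta)$ and $k_2-k_1\geq N/2$.
The operator $\mathcal A:=F^{-1}-\Id$ is maximally monotone, and
$e_k\in\mathcal A(Fz_k)$. Set
\begin{equation*}
\hat z:=J_{N\mathcal A}z_{k_2},\qquad b:=z_{k_2}-\hat z,\qquad
\hat v:=(\hat z,V\tp\hat z).
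\end{equation*}
Then $b/N\in\mathcal A\hat z$ and $R\hat v=\hat v$. By the nonexpansiveness of $R$ and
the monotonicity of $\mathcal A$,
\begin{equation*}
\|v_k-\hat v\|^2-\|v_{k+1}-\hat v\|^2\geq2\scal{Fz_k-\hat z}{e_k}
\geq\tfrac2N\scal{Fz_k-\hat z}{b}.
\end{equation*}
Here $Fz_k-\hat z=b+(z_k-z_{k_2})-e_k$. Moreover,
$w_{k_2}-V\tp z_{k_2}=O(\varepsilon)$, so that $v_{k_2}-\hat v=O(\|b\|+\eta)$.
Summing over $k_1\leq k<k_2$ and using \eqref{e:still}, we get
\begin{equation*}
\|b\|^2-O(\eta)\|b\|\leq\|v_{k_1}-\hat v\|^2-\|v_{k_2}-\hat v\|^2
\leq O(\eta)(\|b\|+\eta).
\end{equation*}
Hence $b=O(\eta)$. Since $F(\hat z+b/N)=\hat z$ and $N\theta\geq1$, the error bound
\eqref{e:eb} yields
\begin{equation*}
d_{\Fix F}(\hat z)\leq d_{\Fix F}(\hat z+b/N)\leq\kappa\|b\|.
\end{equation*}
Consequently $d_{\Fix F_\delta}(v_{3N})\leq d_{\Fix F_\delta}(v_{k_2})=O(\eta)$.

\emph{Step 4: conclusion.}
For some $c_1\geq1$ depending only on $\kappa$, we have shown that
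\begin{equation*}
d_{\Fix F_\delta}^2(v_{3N})\leq\min\{D^2-\varepsilon^2,\;c_1\varepsilon D\}
\leq\Big(1-\frac1{4c_1^2}\Big)D^2.
\end{equation*}
For the last inequality, distinguish whether or not $\varepsilon\geq D/(2c_1)$.
Apply this estimate to consecutive blocks of $3N\leq6/\delta$ steps. The result
follows because the distance to $\Fix F_\delta$ never increases.
\end{proof}

\begin{remark}
By Fej\'er monotonicity, $(v_k)$ and $(x_k)$ converge strongly with the same linear
rate. The proof uses \eqref{e:eb} only at the points $\hat z+b/N$. These stay in a
bounded set that is determined by $v_0$ and does not depend on $\delta$. It is
therefore enough that \eqref{e:reg} hold on a corresponding bounded part of
$\gra\bA$. By Robinson's theorem on polyhedral multifunctions \cite{Robinson}, this
is the case for some $\theta>0$ whenever $X$ is finite-dimensional, a solution
exists, and the functions are piecewise linear-quadratic. Linear programs are an
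example.
\end{remark}

\subsection{Monotone inclusions need $2n-2$ vectors}

Convexity entered the last proof only through \eqref{e:cyc}. Without it, we used a
second copy of the whole state. We now show that no smaller number of vectors
suffices.

\begin{theorem}{\bf (main result on monotone inclusions)}
\label{t:double}
Consider a nonexpansive splitting with $d\leq2n-3$. Suppose that $g(T)\geq g>0$ for
every $\theta$-regular problem given by monotone linear operators on $\RR^2$. Then
$g\leq c_n\theta^{6/5}$, where $c_n$ depends only on $n$.
\end{theorem}
\begin{proof}
Identify $\RR^2$ with $\CC$, and let $A_j$ be multiplication by a number $\alpha_j$
with $\re\alpha_j\geq0$. Then $T$ is complex linear on $\CC^d$. In all problems
below, $S=\{0\}$, so that $\Fix T=\mathcal N\perp\ran\Phi$.

\emph{Step 1: a bound for $\Phi$.}
The problem with all $\alpha_j=\theta$ and the problem with all $\alpha_j=1/\theta$
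are $\theta$-regular. Fix a real vector $e\perp\mathcal N$. For either problem,
Lemma~\ref{l:DS} with $\zeta=1$ gives a real $z$ with $z-Tz=e$ and
$\|z\|\leq2d\|e\|/g$. By Lemma~\ref{l:energy}, $r=\Phi\tp e$ and
$\scal xa\leq\scal ze\leq2d\|e\|^2/g$. In the first problem,
$\theta\scal xa=\|a\|^2\geq\|Pr\|^2$. In the second,
$\theta\scal xa=\|x\|^2\geq\|P^\perp r\|^2$. Adding the two estimates, we get
$\|\Phi\|^2\leq4d\theta/g$. Hence
\begin{equation}
\label{e:mu}
\mu:=16n^2\|\Phi\|^2\leq128n^3\theta/g.
\end{equation}

\emph{Step 2: bounds for $K$ and $C$.}
By \eqref{e:causal} and \eqref{e:CL},
\begin{equation*}
\tfrac12\scal{\chi_j}{L\chi_j}=\scal\one{K\chi_j}=-\scal p{C\chi_j}
\leq\|p\|\scal{\chi_j}{L\chi_j}^{1/2}.
\end{equation*}
So $\scal{\chi_j}{L\chi_j}\leq4\|p\|^2$. The $j$th unit vector is $\chi_j-\chi_{j+1}$,
where $\chi_{n+1}:=0$. As $L\succeq0$, all entries of $L$ and of $K$ are thus bounded
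in modulus by $16\|p\|^2\leq\mu/n$. Hence
\begin{equation*}
\|K\|\leq\mu,\qquad\|C\|^2\leq\|L\|\leq\mu,\qquad\|\Phi\|^2\leq\mu.
\end{equation*}

\emph{Step 3: a direction that does not reach the additional vectors.}
The subspace $\Phi(\one^\perp)$ of $\RR^d$ has codimension $d-n+1\leq n-2$, whereas
$\dim\one^\perp=n-1$. So there are real vectors $y,b\perp\one$ with
\begin{equation*}
\|y\|=1\quad\text{and}\quad Cy=\Phi b.
\end{equation*}
Set $\omega:=\|Cy\|^2$. By \eqref{e:CL}, $\scal{\Phi\xi}{C\xi'}=\scal\xi{\xi'}$ for
$\xi,\xi'\perp\one$. The pairs $(b,y)$, $(y,y)$, and $(b,b)$ give, in turn,
\begin{equation*}
\omega=\scal by,\qquad1\leq\mu\omega,\qquad\|b\|^2\leq\mu\omega.
\end{equation*}
It follows that $1/\mu\leq\omega\leq\|b\|\leq\mu$ and $\|b\|\leq\mu\omega$.
In particular, $\mu\geq1$.

\emph{Step 4: the problem.}
Set $\tau:=129n\mu\theta$. If $\tau>\mu^{-2}$, then \eqref{e:mu} bounds $g^3$ by a
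constant multiple of $\theta^4$, and we are done. So assume that $\tau\leq\mu^{-2}$.
Choose $t=\pm4\mu$ such that $t\scal\one{Ky}\leq0$, and set
\begin{equation*}
x:=t\one+y,\qquad a:=\frac\ii\tau\,b-PKy,\qquad\alpha_j:=a_j/x_j.
\end{equation*}
Each $x_j$ has the sign of $t$, and $|x_j|\geq|t|/2$. Thus
$\re\alpha_j=-\scal\one{Ky}/(nx_j)\geq0$.

We show that this problem is $\theta$-regular. Set $\sigma:=\sum_j\alpha_j$. Since
$b\perp\one$,
\begin{equation*}
\tau t^2\im\sigma=t^2\sum_j\frac{b_j}{t+y_j}=-\omega+\sum_j\frac{b_jy_j^2}{t+y_j}.
\end{equation*}
The last sum has modulus at most $2\|b\|/|t|\leq\omega/2$. So
$|\sigma|\geq\omega/(2\tau t^2)$. Next, $\beta:=\|b\|/(\tau|t|)$ satisfies
$1/4\leq\beta\leq1/(4\tau)$, and $\|\alpha\|\leq2\|a\|/|t|\leq2\beta+\frac12\leq4\beta$.

Take any $(x',a')\in\gra\bA$, with associated vectors $u'$ and $r'$. Write
$x'=\xi\one+y'$ with $y'=P^\perp x'$. Then
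$\sigma\xi=\sum_ja_j'-\sum_j\alpha_jy_j'$, and so
$|\sigma||\xi|\leq(\sqrt n+\|\alpha\|)\|r'\|$. Therefore
\begin{align*}
\|u'\|&\leq\sqrt n\,|\xi|+\|a'\|
\leq\Big(\frac{(\sqrt n+\|\alpha\|)^2}{|\sigma|}+\|\alpha\|\Big)\|r'\|
\leq\Big(\frac{64n\beta^2}{|\sigma|}+\frac1\tau\Big)\|r'\|\\
&\leq\Big(\frac{128n\|b\|^2}{\tau\omega}+\frac1\tau\Big)\|r'\|
\leq\frac{129n\mu}\tau\|r'\|=\frac{\|r'\|}\theta.
\end{align*}
Hence $S=\{0\}$, and the problem is $\theta$-regular.

\emph{Step 5: an approximate eigenvector.} Set
\begin{equation*}
z':=\Phi(t\one+P^\perp Ky)\in\RR^d,\qquad z:=z'+\frac\ii\tau\,\Phi b.
\end{equation*}
By \eqref{e:Phi}, $Bz=Kx+a$ and $Ez-tC\one=z$. So the resolvents at $z$ produce $x$, and
\begin{equation*}
Tz=z-Cy=z-\Phi b=(1+\ii\tau)z-\ii\tau z'.
\end{equation*}
We have $z\perp\Fix T$, $\|z\|\geq\sqrt\omega/\tau\geq1/(\tau\sqrt\mu)$, and
$\|z'\|\leq5\sqrt n\,\mu^{3/2}$. Lemma~\ref{l:DS} with $\zeta=1+\ii\tau$ yields
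\begin{equation*}
g\leq10d\sqrt n\,\tau^2\mu^2=10d\sqrt n\,(129n)^2\theta^2\mu^4.
\end{equation*}
By \eqref{e:mu}, $g^5$ is at most $\theta^6$ times a constant that depends only on $n$.
\end{proof}

\subsection{Arbitrary lifting}

We call a splitting \emph{stable} if all orbits of $T$ are bounded whenever
\eqref{e:prob} has a solution. Nonexpansive splittings are stable, and so is every
splitting that converges weakly on all consistent problems.

\begin{theorem}{\bf (main result on arbitrary lifting)}
\label{t:limit}
Consider a stable splitting with any lifting. Suppose that $g(T)\geq g$ for every
$\theta$-regular problem given by $n$ lines through the origin of $\RR^2$. Then
$g\leq5\theta$.
\end{theorem}
\begin{proof}
Set $s:=3\theta/\sqrt2$; we may assume that $s<1$. For $0\leq\psi\leq\pi/2$, let
$P_\psi$ be the projector onto $\RR(\cos\psi,\sin\psi)$. Take the first
$h:=\lfloor n/2\rfloor$ lines equal to $\ran P_0$ and the others equal to
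$\ran P_\psi$, and let $T_\psi$ be the resulting operator. The matrix
$\frac1n\sum_jP_{U_j^\perp}$ has trace $1$ and determinant
$h(n-h)n^{-2}\sin^2\psi\geq\frac29\sin^2\psi$. By Corollary~\ref{c:angle}, the
problem is $\theta$-regular when $\sin\psi\geq s$.

We have $\dim S=n-2$ for $\psi>0$ and $\dim S=n$ for $\psi=0$. By Lemma~\ref{l:fix},
$\dim\Fix T_\psi$ equals a constant $m$ for $\psi>0$, and it equals $m+2$ for $\psi=0$.
Forward substitution shows that each block of $T_\psi$ is a fixed linear combination
of $\Id$, $P_0$, $P_\psi$, and $P_\psi P_0$. A nonempty product of these projectors
with at most $k$ factors $P_\psi$ has trace $\cos^{2l}\psi$ for some $0\leq l\leq k$.
Hence $\tr T_\psi^k-m=Q_k(\cos^2\psi)$ for a polynomial $Q_k$ of degree at most $k$.
By hypothesis, $|Q_k|\leq2d(1-g)^k$ on $[0,1-s^2]$.

A polynomial of degree at most $k$ that is bounded by $1$ on $[-1,1]$ is bounded by
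$(t+\sqrt{t^2-1})^k$ at $t>1$; see \cite{Rivlin}. Therefore
\begin{equation*}
|Q_k(1)|\leq2d\Big((1-g)\frac{1+s}{1-s}\Big)^k.
\end{equation*}
The Ces\`aro means of $Q_k(1)=\tr T_0^k-m$ converge to $2$, so $Q_k(1)\not\to0$.
Thus $1-g\geq(1-s)/(1+s)$, and $g\leq2s\leq5\theta$.
\end{proof}

This completes the proof of Theorem~\ref{t:main}.

\subsection{Extension to stable splittings}

One might hope to escape Theorem~\ref{t:slow} by giving up nonexpansiveness. This is
not possible.

\begin{proposition}
Items (i), (ii), and (iv) of Theorem~\ref{t:main} remain true if the supremum defining
$G_d^{\mathcal C}(\theta)$ is taken over all stable splittings.
\end{proposition}
\begin{proof}
In view of Theorem~\ref{t:limit}, it suffices to show that a stable splitting with
$d=n-1$ becomes nonexpansive after a linear change of variables. Set $W:=BC$. By
Lemma~\ref{l:min}(i), $\ker W=\ker W\tp=\RR\one$. Fix $t>-\frac12$ and $s>0$, and set
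$\omega:=t+\ii s$ and $M:=K+\omega W$. Regard $X:=\CC^n$ as a real Hilbert space.

Suppose that some nonzero $x\in X^n$ satisfies $\re\scal{(Mx)_j}{x_j}\leq0$ for all
$j$. Let $A_j$ be a maximally monotone extension of $\CC(x_j,-(Mx)_j)$, so that $0$
is a solution. The point $z:=-\omega Cx$ satisfies $Bz=Kx-Mx$. Hence, for each
$\gamma\in\CC$, the resolvents at $\gamma z$ produce $\gamma x$. It follows that
$z\neq0$ and $T^kz=(1+1/\omega)^kz$. As $|1+1/\omega|>1$, this contradicts stability.

So the compact convex set of all vectors $(\re\scal{(Mx)_j}{x_j})_j$ with $\|x\|=1$
misses the nonpositive orthant. By separation, there is a diagonal matrix
$\Lambda_s\succeq0$ of trace $n$ with $\re(\xi^*\Lambda_sM\xi)\geq0$ for all
$\xi\in\CC^n$. Let $\Lambda$ be a cluster point of $\Lambda_s$ as $s\to\infty$.
Dividing by $s$, we obtain $\im(\xi^*\Lambda W\xi)\leq0$ for all $\xi$. Replacing
$\xi$ by its conjugate gives equality, so $\Lambda W$ is symmetric. Then
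$W\tp\Lambda\one=0$, whence $\Lambda=\Id$ and $W=W\tp$.

For real $\xi$, we have $\scal{\xi}{\Lambda_s(K+tW)\xi}\geq0$, and in the limit
$\scal\xi{(K+tW)\xi}\geq0$. As $t>-\frac12$ was arbitrary, $0\preceq W\preceq L$.
Write $W=B_1B_1\tp$ with $B_1\in\RR^{n\times(n-1)}$, and define $z'$ by $B_1z'=Bz$.
The iteration becomes $z'\mapsto z'-B_1\tp x$, and it satisfies \eqref{e:energy}.
Applied to differences, this inequality gives nonexpansiveness.
\end{proof}

\section{Conclusion}
\label{s:end}

Three numbers govern the memory of nonexpansive frugal resolvent splittings.
Convergence needs $n-1$ vectors \cite{Ryu,MT}. We have shown that a linear rate of
optimal order needs $n$ vectors for subspaces and for convex problems, and $2n-2$
vectors for monotone inclusions. Both values are attained by the modification
\eqref{e:new} of the algorithms of Ryu, of Malitsky and Tam, and of Campoy.

Several questions remain. For monotone inclusions and $n\leq d\leq2n-3$, we only
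know that the best gap lies between the orders $\theta^2$ and $\theta^{6/5}$, and the
latter bound is proved only for nonexpansive splittings. We have not optimized the
constants, and we do not claim that the factor $n^3$ in Theorem~\ref{t:slow} is sharp.
Finally, \eqref{e:new} converges for every $\delta\in\left]0,1/2\right]$, but our
optimal-order guarantee requires an estimate of $\theta$ up to a constant factor.
An adaptive choice of $\delta$ that needs no further vectors would be useful.

\end{document}
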